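\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\odds}{odds}
\DeclareMathOperator{\kl}{kl}

\title{Exactly Safe Online Policy Improvement from Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online search is safe if acting on it is at least as good as following the base policy, at every state. Exact safety guarantees for lookahead search have relied on exact expectations and exact leaf values. We show that neither is needed when the base policy is stochastic. Consider a discounted MDP with values normalized to $[0,1]$, effective horizon $H\ge2$, an exact simulator, and a base policy that takes every action with probability at least $\delta>0$. Any search procedure that is run afresh at each step can be wrapped so that it becomes safe, with no error term and no failure probability, while losing at most $\epsilon$ of its own value. The wrapper keeps no memory between steps. Per step, it makes $O(H^3\epsilon^{-2}\log(1/\delta))$ expected calls to the simulator, the base policy and the search. We prove a matching lower bound for small $\epsilon$ and $\delta$, and show that no such wrapper exists for $\delta=0$. As an application, for the same base policies, any budget-indexed family of such procedures can be converted into one whose value never decreases as the budget grows, with a small polynomial loss in budget and a vanishing loss in value.
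\end{abstract}

\section{Introduction}
Online search for policy improvement (OSPI) uses decision-time computation to do better than a given base policy. Policy rollout \cite{tesauro} and AlphaZero \cite{silver} are examples. Issakkimuthu, Fern and Tadepalli \cite{ift} asked when such a procedure is \emph{safe}, meaning that its value is nowhere below that of the base policy. They proved safety for search trees generated by monotonic choice functions that contain the base policy's actions, provided that expectations and leaf values are exact.

Implementations rarely meet these conditions. They sample transitions, use learned leaf values, and grow their trees adaptively. In the experiments of \cite{ift}, sampled search was significantly worse than the stronger base policy on three of ten problems, and the authors named the small sampling width as a likely cause. This leaves a basic question. Can a procedure that sees only finitely many samples be safe, and still obtain the gains of deep search?

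We answer this question and determine the cost. Throughout, the simulator is exact, values lie in $[0,1]$, and $H=1/(1-\gamma)\ge2$.
\begin{itemize}
\item If the base policy $\pi$ gives each action probability at least $\delta>0$, then every memoryless search procedure $\sigma$ has a memoryless wrapper $\pi'$ with $V^{\pi'}\ge\max\{V^\pi,V^\sigma-\epsilon\}$ in every MDP. It makes $O(H^3\epsilon^{-2}\log(1/\delta))$ expected calls per decision (Theorem~\ref{thm:main}). Nothing is assumed about how $\sigma$ prunes, samples or evaluates leaves.
\item For small $\epsilon$ and $\delta$ this cost is optimal up to a constant factor, already on six states (Theorem~\ref{thm:lower}). If $\pi$ omits an action, some procedures $\sigma$ have no such wrapper at any cost (Proposition~\ref{prop:support}).
\item In the same range, an agent with memory needs $H^2\epsilon^{-2}\log(1/\delta)$ calls, up to a factor $O(\log(1/\epsilon))$, and pays this only once (Theorem~\ref{thm:memory}).
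\item Starting from such a $\pi$, any family of memoryless planners can be made monotone in its budget (Theorem~\ref{thm:monotone}). In particular, there is a sampling planner that converges to the optimal value and for which more search never hurts, at any state of any MDP.
\end{itemize}

The upper bound has two parts. The first is a condition under which following $\sigma$ with a probability that depends on $V^\sigma(s)-V^\pi(s)$ is safe. The second is a way to realize this probability exactly from samples. A statistical test sometimes favors $\sigma$ by mistake, so when the test fails, the wrapper avoids the action of $\sigma$ by just enough, on average, to cancel those mistakes.

\section{Related Work}
The closest earlier results are the choice function framework \cite{ift} and policy switching \cite{chang}. Policy switching follows, at each state, the candidate policy with the largest value there. With exact values it dominates every candidate, and with estimated values it does so up to an error. Our wrapper is a randomized form of switching between $\pi$ and $\sigma$ in which the error relative to $\pi$ is zero.

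Gumbel AlphaZero improves its policy when action values are evaluated correctly \cite{danihelka}. Particle MCTS \cite{oren} has an approximate improvement interpretation, and its authors note that improving the search objective does not by itself improve the true value. Lu et al.\ \cite{lu} prove that their tree search is monotone in its budget under deterministic dynamics and exact values. Conservative policy iteration \cite{kakade} and safe policy improvement from data \cite{thomas,laroche} use samples, but allow a failure probability or an additive loss.

Exact improvement in expectation is known for one-step rules such as proportional imitation \cite{schlag}. Such rules do not track an arbitrary planner, which may accept a loss now for a gain later. In classification, Bousquet et al.\ \cite{bousquet} make any learner monotone in its sample size. Theorem~\ref{thm:monotone} is a planning analogue, and it borrows their device of updating only along a sparse sequence of budgets.

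Sampling exactly from a function of an unknown mean is the Bernoulli factory problem \cite{keane,nacu}. Dughmi et al.\ \cite{dughmi} used factories to remove sampling error from incentive constraints, much as we do for safety. The existence of factories for smooth functions bounded away from $0$ and $1$ is classical. We need one whose cost is logarithmic in $1/\delta$, and we build it from the Poisson product estimator (see \cite{beskos}).

\section{Problem Setup}
\label{sec:setup}
An MDP $\langle S,A,P,R\rangle$ has finite state and action sets, $|A|\ge2$, and rewards $R(s,a)\in[0,1]$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. ``Every MDP'' means every $P$ and $R$ for the given $S$, $A$ and $\gamma$. Policies may be stochastic. Values are normalized:
\[
V^\pi(s)=(1-\gamma)\,\E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\;\Big|\;s_0=s\Big]\in[0,1].
\]
The backup operator of $\pi$ is $B_\pi[V]=(1-\gamma)R^\pi+\gamma P^\pi V$. Inequalities between value functions hold state by state. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

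\medskip\noindent{\bf Procedures.}
A simulator call on $(s,a)$ returns $R(s,a)$ and an independent sample of the next state. A \emph{procedure} is a randomized algorithm that receives a state, calls the simulator, halts almost surely, and returns an action. It is run afresh at each step with independent randomness. In each MDP it therefore induces a stationary stochastic policy, which we denote by the same letter. Sparse sampling \cite{kearns} and MCTS started from an empty tree are procedures. We count calls, and treat real arithmetic as exact and free.

\medskip\noindent{\bf Exploring Base Policies.}
For $0<\delta\le1/|A|$, a procedure $\pi$ is \emph{$\delta$-exploring} if it is given in the following form. With probability $|A|\delta$ it returns a uniform action, and otherwise it calls some procedure $\rho$. Thus
\[
\pi(a|s)=\delta+(1-|A|\delta)\rho(a|s).
\]
Any policy whose action probabilities are known and at least $\delta$ can be written this way.

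\medskip\noindent{\bf Safety.}
We call $\pi'$ a \emph{safe $\epsilon$-version} of $\sigma$ if, in every MDP,
\begin{equation}
\label{eq:goal}
V^{\pi'}\ge\max\{V^\pi,\;V^\sigma-\epsilon\}.
\end{equation}
The first inequality is $\pi$-safety as defined in \cite{ift}. The second rules out the trivial answer $\pi'=\pi$. As for any stochastic policy, $V^{\pi'}$ averages over the randomness used to choose actions, which here includes the simulations.

\medskip\noindent{\bf Counter-example.}
It is not enough to move toward $\sigma$ only where $\sigma$ is better. Let $\gamma=1/2$ and consider states $s,s'$ with actions \emph{go} and \emph{stop}. At $s$, stopping earns $0.4$ forever, while going earns $0$ and leads to $s'$. At $s'$, stopping earns $0$ forever and going earns $1$ forever. A policy that goes with probability $p$ at both states has
\[
V(s')=p,\qquad V(s)=0.4(1-p)+p^2/2 .
\]
Let $\pi$ have $p=0.1$ and $\sigma$ have $p=1$. Then $\sigma$ is better at both states. Yet raising $p$ from $0.1$ to $0.3$ lowers $V(s)$ from $0.365$ to $0.325$. The agent gives up the sure reward more often and then usually abandons the plan that justified doing so. A noisy comparison of $\pi$ and $\sigma$ produces intermediate probabilities of this kind.

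\section{The Trust Function Framework}
\label{sec:framework}

\subsection{Trust Functions}
Let $D=V^\sigma-V^\pi$. A \emph{trust function} is a nondecreasing map $g:[-1,1]\to[0,1)$ that vanishes on $[-1,0]$. It defines the policy
\[
\pi_g(\cdot|s)=\big(1-g(D(s))\big)\,\pi(\cdot|s)+g(D(s))\,\sigma(\cdot|s).
\]
Write $\odds(p)=p/(1-p)$. We say that $g$ is \emph{$\delta$-steep} if
\begin{equation}
\label{eq:steep}
\odds(g(\gamma d))\le\delta\cdot\odds(g(d))\qquad\text{for all }d\in[0,1].
\end{equation}
When the agent moves one step closer to a gain, its discounted size grows by the factor $1/\gamma$. Steepness requires the odds of pursuing it to grow by at least $1/\delta$. This condition plays the role that monotonicity plays for choice functions: it makes later decisions complete the plans begun by earlier ones.

\subsection{Implementing a Trust Function}
\label{sec:wrapper}
{\bf Coins.}
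A \emph{coin} is a $\pm1$ random variable. At state $s$ we generate independent coins of mean $D(s)/2$ as follows. Choose $\sigma$ or $\pi$ with equal probability, and draw $\tau\ge0$ with $\Prob(\tau=k)=(1-\gamma)\gamma^k$. Simulate the chosen procedure from $s$ through step $\tau$. Return a coin of mean $R(s_\tau,a_\tau)$ if $\sigma$ was chosen, and of mean $-R(s_\tau,a_\tau)$ otherwise. This takes $H$ simulated steps in expectation.

\medskip\noindent{\bf Signed Mixing.}
For an action $b$ and a number $G\in[-\delta,1]$,
\begin{equation}
\label{eq:mix}
(1-G)\pi(a|s)+G\one_{a=b}
=\big[(1-G)\delta+G\one_{a=b}\big]+(1-G)(1-|A|\delta)\rho(a|s).
\end{equation}
The bracket is known and nonnegative. So this is a distribution, even for negative $G$, and it can be sampled with at most one call to $\rho$.

\medskip\noindent{\bf The Wrapper.}
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Given a threshold $\theta\in(0,1/8]$ and a sample size $n$, let $t(x)$ be the probability that the average of $n$ coins of mean $x$ is at least $\theta$. Define
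\begin{equation}
\label{eq:hr}
h(x)=t(x)\,\chi(x/\theta),\qquad
r(x)=-\odds(t(x))\,\big(1-\chi(x/\theta)\big)\,\chi(x+1),
\end{equation}
with $r=0$ outside $[-3/4,\theta/2]$. At state $s$ the wrapper does the following.
\begin{enumerate}
\item Toss $n$ coins. If their average is at least $\theta$, set $G=1$.
\item Otherwise, use fresh coins to compute a small unbiased estimate of $r(D(s)/2)$, by Lemma~\ref{lem:estimator} below, and call it $G$.
\item Draw $b$ by a fresh call to $\sigma$ at $s$, and return an action from \eqref{eq:mix}.
\end{enumerate}
For $|x|\le1/2$ we have $t(x)+(1-t(x))r(x)=h(x)$. Hence $\E G=h(D(s)/2)$. Since \eqref{eq:mix} is linear in $G$ and $b$ is independent of $G$, the wrapper induces exactly the policy $\pi_g$ with $g(d)=h(d/2)$.

\section{Performance Guarantee}
\label{sec:guarantee}
With suitable $\theta$ and $n$, the wrapper achieves \eqref{eq:goal}.

\begin{theorem}
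\label{thm:main}
Let $\gamma\in[1/2,1)$ and $\epsilon\in(0,1]$. Let $\pi$ be $\delta$-exploring and let $\sigma$ be any procedure. There is a procedure $\pi'$ such that, in every MDP,
\[
V^{\pi'}\ge\max\{V^\pi,\;V^\sigma-\epsilon\},
\]
and $\pi'(\cdot|s)=\pi(\cdot|s)$ whenever $V^\sigma(s)\le V^\pi(s)$. The expected number of calls that $\pi'$ makes to the simulator, to $\pi$ and to $\sigma$ in one decision is
\[
O\!\left(\frac{H^3}{\epsilon^2}\log\frac1\delta\right).
\]
\end{theorem}

The count does not include calls made inside $\pi$ and $\sigma$, and it does not depend on $|S|$. The procedure $\sigma$ may be sampled search with any finite-horizon choice function, any sampling width and any leaf evaluation function. If the search is worse than $\pi$ everywhere, the wrapper reproduces the action distribution of $\pi$ exactly.

\subsection{Proof of Theorem \ref{thm:main}}
The proof uses four lemmas, which are proved in the appendix. The first shows that steepness prevents the failure in the counter-example.

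\begin{lemma}
\label{lem:safe}
Let $\pi$ and $\sigma$ be stationary policies with $\pi(a|s)\ge\delta\sigma(a|s)$ for all $s,a$, where $0<\delta\le1/2$. If $g$ is a $\delta$-steep trust function, then
\[
V^{\pi_g}\ge\max\Big\{V^\pi,\;V^\sigma-2\int_0^1(1-g)\Big\}.
\]
\end{lemma}

The next two lemmas provide step 2 of the wrapper. The estimate must be small on every run, since \eqref{eq:mix} requires $G\ge-\delta$.

\begin{lemma}
\label{lem:estimator}
Let $\theta>0$, and let $r:\mathbb R\to\mathbb R$ be a compactly supported $C^4$ function with $\int|r|\le M\theta$ and $\int|r^{(4)}|\le M\theta^{-3}$. Given independent coins of unknown mean $x$, one can generate $Z$ with $\E Z=r(x)$ and $|Z|\le M$. The number of coins is drawn in advance and has mean at most $\theta^{-2}+1/2$.
\end{lemma}

\begin{lemma}
\label{lem:small}
There is an absolute constant $C\ge128$ with the following property. If $\theta\in(0,1/8]$, $\eta\in(0,1/4]$ and $n\ge C\theta^{-2}\log(1/\eta)$, then the function $r$ in \eqref{eq:hr} satisfies the hypotheses of Lemma~\ref{lem:estimator} with $M=\eta$. Consequently, for coins of mean $x\in[-1/2,1/2]$, steps 1 and 2 produce $G\in[-\eta,1]$ with $\E G=h(x)$, using at most $2n$ coins in expectation.
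\end{lemma}

The last lemma determines how many coins make the trust function steep.

\begin{lemma}
\label{lem:steep}
If $\theta\in(0,1/8]$, $\delta\in(0,1/2]$ and $n\ge128H^2\theta^{-2}\log(4/\delta)$, then $g(d)=h(d/2)$ is a $\delta$-steep trust function and $\int_0^1(1-g)\le4\theta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run the wrapper with
\[
\theta=\epsilon/8,\qquad \eta=\delta/2,\qquad n=\big\lceil CH^2\theta^{-2}\log(4/\delta)\big\rceil .
\]
By Lemma~\ref{lem:small}, $G\in[-\delta/2,1]$. So step 3 is well defined and the induced policy is $\pi_g$. Lemmas~\ref{lem:safe} and~\ref{lem:steep} give \eqref{eq:goal}. If $D(s)\le0$ then $g(D(s))=0$, so $\pi_g(\cdot|s)=\pi(\cdot|s)$. The coins take at most $2nH$ simulated steps in expectation. Each step makes one simulator call and one call to $\pi$ or $\sigma$. Step 3 adds one call to $\sigma$ and at most one to the component $\rho$ of $\pi$.
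\end{proof}

\subsection{Lower Bounds}
\label{sec:lower}
The base policy must give positive probability to the actions that the search proposes.

\begin{proposition}
\label{prop:support}
Let $|S|\ge3$, let $\pi$ be a fixed policy with $\pi(a|s)=0$ for some $s,a$, and let $\sigma$ always choose $a$. For $\epsilon<1/8$, no procedure is a safe $\epsilon$-version of $\sigma$, even if it is given $V^\pi$.
\end{proposition}
\begin{proof}
Make all states other than $s$ absorbing, including a state $\top$ with reward $1$ and a state $\bot$ with reward $0$. At $s$ all rewards are $0$. Action $a$ leads to $\top$ with probability $p$ and otherwise to $\bot$. The other actions do the same with probability $1/2$. Then $V^\pi$ does not depend on $p$.

For $p=1/4$, a safe procedure returns $a$ at $s$ with probability zero. Changing $p$ to $3/4$ multiplies the likelihood of a run with $k$ calls by at most $3^k$. Since the procedure halts almost surely, it still returns $a$ with probability zero. It then loses $\gamma/4\ge1/8$ relative to $\sigma$.
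\end{proof}

This applies to every deterministic base policy, and so to the setting of \cite{ift} once expectations are replaced by samples. For exploring base policies, the cost in Theorem~\ref{thm:main} cannot be improved.

\begin{theorem}
\label{thm:lower}
Let $\gamma\in[1/2,1)$, $0<\epsilon\le2^{-12}$ and $0<\delta\le2^{-20}$. On six states and two actions there are fixed policies $\pi$ and $\sigma$, with $\pi$ $\delta$-exploring, such that every procedure that is a safe $\epsilon$-version of $\sigma$ makes
\[
\Omega\!\left(\frac{H^3}{\epsilon^2}\log\frac1\delta\right)
\]
expected simulator calls in one decision, at some state of some MDP.
\end{theorem}

The proof is in the appendix. There $\sigma$ cycles between two states, and leaving the cycle is worse at one of them by about $\epsilon/H$. We tune the value of cycling until the procedure follows $\sigma$ with probability $1/2$ at the worse state. Safety then forces it to tell which state is the worse one.

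\subsection{Non-Stationary Agents}
An \emph{agent} may keep memory between steps. For an agent, \eqref{eq:goal} is required from every initial state. Memory allows it to decide once and then keep to its decision, so steepness is no longer needed. The search $\sigma$ may now be an agent too, which covers MCTS with tree reuse.

\begin{theorem}
\label{thm:memory}
Let $\gamma\in[1/2,1)$.
\begin{enumerate}
\item[(a)] For $\epsilon\in(0,1]$, any $\delta$-exploring $\pi$ and any agent $\sigma$, some agent satisfies \eqref{eq:goal} in every MDP using $O(H^2\epsilon^{-2}\log(2/\epsilon)\log(1/\delta))$ expected calls at the start, and then at most one call to each of $\pi$ and $\sigma$ per step.
\item[(b)] For $0<\epsilon\le2^{-12}$ and $0<\delta\le1/4$, there are state and action sets, a $\delta$-exploring policy $\pi$ and a policy $\sigma$ for which every agent satisfying \eqref{eq:goal} in every MDP makes $\Omega(H^2\epsilon^{-2}\log(1/\delta))$ expected simulator calls in total, in some MDP.
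\end{enumerate}
\end{theorem}

The proof is in the appendix. In the worst case, a single decision of a memoryless wrapper therefore costs $\Omega(H/\log(1/\epsilon))$ times as much as all the planning done by a wrapper with memory.

\section{Monotone Search Families}
\label{sec:monotone}
In the experiments of \cite{ift}, performance did not always rise with decision time. Safety alone does not prevent this, because two safe procedures need not be comparable. However, Theorem~\ref{thm:main} allows the base policy to be a procedure, so a wrapped search can serve as the base for a larger search. Define the \emph{cost} of a procedure as the supremum, over states and MDPs, of its expected number of simulator calls, including those of its subroutines.

\begin{theorem}
\label{thm:monotone}
Fix $\gamma\in[1/2,1)$, $\alpha\in(0,1/4)$, and a policy $\pi$ whose action probabilities are known and at least $\delta>0$. Let $\sigma_1,\sigma_2,\dots$ be procedures, where $\sigma_N$ has cost at most $N$. There are procedures $\pi_1,\pi_2,\dots$, where $\pi_N$ has cost at most $N$, such that in every MDP
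\[
V^\pi\le V^{\pi_1}\le V^{\pi_2}\le\cdots .
\]
Moreover, for each $N\ge N_0(\gamma,\delta,\alpha)$ there is an integer $m\ge N^{1-4\alpha}$ such that $V^{\pi_N}\ge V^{\sigma_m}-m^{-\alpha}$ in every MDP.
\end{theorem}

The proof is in the appendix. For every $\epsilon>0$, sparse sampling is $\epsilon$-optimal at all states of all MDPs, at a finite cost independent of $|S|$ \cite{kearns}. Taking it as $\sigma_N$, with the error tending to zero as the budget grows, gives the following.

\begin{corollary}
For $\gamma$ and $\pi$ as in Theorem~\ref{thm:monotone}, there are procedures $\pi_N$ of cost at most $N$ whose values are at least $V^\pi$, are nondecreasing in $N$, and converge to the optimal value uniformly over states and MDPs.
\end{corollary}

\section{Summary}
With an exact simulator and an exploring base policy, online search can be made exactly safe at an arbitrarily small loss in its own value. For small $\epsilon$ and $\delta$, the worst-case cost of doing so without memory is $\Theta(H^3\epsilon^{-2}\log(1/\delta))$ expected calls per decision. The same construction yields planners whose value is nondecreasing in the budget. The results are theoretical: the constants are large, and the cost is bounded in expectation rather than on every run. It remains open whether the factor $\log(1/\epsilon)$ in Theorem~\ref{thm:memory} is needed, and how much can be saved by using the search tree rather than only the action it returns.

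\section*{Appendix}
\subsection*{Omitted Proofs for Theorem \ref{thm:main}}
Write $\Prob_x$ and $\E_x$ for independent coins of mean $x$, and $\bar X$ for the average of $n$ of them. We use Hoeffding's inequality: for $u\ge0$, each of $\Prob_x(\bar X\ge x+u)$ and $\Prob_x(\bar X\le x-u)$ is at most $e^{-nu^2/2}$.

\begin{proof}[Proof of Lemma \ref{lem:safe}]
On $[-1,1]$ define
\[
f=g+\delta(1-g),\qquad w=g/f,\qquad W(x)=\int_0^xw(u)\,du,\qquad
\varphi(x)=\frac{W(\gamma x)}{\gamma}=\int_0^xw(\gamma u)\,du .
\]
The functions $f$ and $w$ are nondecreasing, and $g\le w<1$. So $W$ and $\varphi$ are convex and nonnegative, and they vanish on $[-1,0]$.

Since $\odds(w)=\odds(g)/\delta$, steepness says that $w(\gamma u)\le g(u)=f(u)w(u)$ for $u\ge0$. Integrating, and using that $f$ is nondecreasing, gives $\varphi(x)\le f(x)W(x)$ for all $x$. Convexity gives $W(\gamma y)\ge W(x)+w(x)(\gamma y-x)$. Multiplying this by $f(x)$, we get
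\begin{equation}
\label{eq:key}
g(x)(x-\gamma y)+\gamma f(x)\varphi(y)\;\ge\;f(x)W(x)\;\ge\;\varphi(x)
\qquad\text{for all }x,y\in[-1,1].
\end{equation}

Let $\Phi=V^\pi+\varphi(D)$. Fix $s$, and put $x=D(s)$ and $y=(P^\sigma D)(s)$. We have $B_\pi[V^\pi]=V^\pi$ and
\[
B_\sigma[V^\pi](s)=B_\sigma[V^\sigma](s)-\gamma y=V^\pi(s)+x-\gamma y .
\]
Also $\pi_g(a|s)\ge f(x)\sigma(a|s)$ for every $a$. Since $\varphi$ is nonnegative and convex,
\[
\big(P^{\pi_g}\varphi(D)\big)(s)\ge f(x)\big(P^\sigma\varphi(D)\big)(s)\ge f(x)\varphi(y).
\]
Together with \eqref{eq:key}, these give
\[
B_{\pi_g}[\Phi](s)\ge V^\pi(s)+g(x)(x-\gamma y)+\gamma f(x)\varphi(y)\ge\Phi(s).
\]
The operator $B_{\pi_g}$ is a monotone contraction with fixed point $V^{\pi_g}$. Iterating it gives $V^{\pi_g}\ge\Phi\ge V^\pi$.

Finally, $V^\sigma(s)-\Phi(s)=x-\varphi(x)$. This is nonpositive for $x\le0$. For $x>0$ it equals
\[
\int_0^x\big(1-w(\gamma u)\big)\,du\le\frac1\gamma\int_0^1(1-g)\le2\int_0^1(1-g).\qedhere
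\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:estimator}]
In this proof $\pi$ is the usual constant. Let $\hat r(\xi)=\frac1{2\pi}\int r(u)e^{-i\xi u}\,du$. The hypotheses and four integrations by parts give
\[
|\hat r(\xi)|\le\frac{M\theta}{6}\min\{1,(\theta\xi)^{-4}\}.
\]
In particular $\hat r$ is integrable and $r(x)=\int\hat r(\xi)e^{i\xi x}\,d\xi$. Draw $\xi$ from the probability density $p(\xi)=\frac{3\theta}{8}\min\{1,(\theta\xi)^{-4}\}$. Then $|\hat r(\xi)/p(\xi)|\le4M/9$ and $\E\xi^2=\theta^{-2}$.

Put $\mu=\sqrt{\xi^4+\xi^2}\le\xi^2+1/2$. Draw $K$ from the Poisson distribution of mean $\mu$, toss coins $X_1,\dots,X_K$, and set
\[
Y=e^{\mu-\xi^2}\prod_{j=1}^K\frac{\xi^2+i\xi X_j}{\mu}.
\]
Each factor in the product has modulus $1$, so $|Y|\le\sqrt e$. By the Poisson generating function,
\[
\E[Y\mid\xi]=e^{\mu-\xi^2}\exp\big(\xi^2+i\xi x-\mu\big)=e^{i\xi x}.
\]
So $Z=\operatorname{Re}\big(Y\hat r(\xi)/p(\xi)\big)$ has mean $r(x)$, and $|Z|\le4\sqrt e\,M/9\le M$. Also $\E K=\E\mu\le\theta^{-2}+1/2$.
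\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
Note that $n\theta^2\ge32$. The function $t$ is a polynomial, and $t<1$ on $(-1,1)$. So $r$ is smooth and supported in $[-3/4,\theta/2]$. Fix $x$ in this interval. For complex $z$, a change of measure gives the polynomial identity
\[
t(x+z)=\E_x\Big[\one_{\bar X\ge\theta}\prod_{j=1}^n\Big(1+\frac{zX_j}{1+xX_j}\Big)\Big].
\]
Under $\Prob_x$, the variable $X_j/(1+xX_j)$ has mean $0$ and second moment $1/(1-x^2)\le16/7$. If $|z|\le\theta/8$, then $|z|\le(\theta-x)/4$. For such $z$, the Cauchy--Schwarz and Hoeffding inequalities give
\[
|t(x+z)|\le\sqrt{t(x)}\,\Big(1+\frac{16|z|^2}{7}\Big)^{n/2}
\le\exp\Big(-\frac{n(\theta-x)^2}{4}+\frac{8n|z|^2}{7}\Big)
\le e^{-n(\theta-x)^2/8}.
\]
The right side is at most $e^{-n\theta^2/32}\le1/e$. Hence $t/(1-t)$ is analytic on this disc and bounded there by $2e^{-n(\theta-x)^2/8}$.

The $j$th derivatives of the two cutoff factors in $r$ are $O(\theta^{-j})$ for $j\le4$. By Cauchy's estimates and the product rule, there is an absolute constant $c$ with
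\[
|r^{(k)}(x)|\le c\,\theta^{-k}e^{-n(\theta-x)^2/8}\qquad(0\le k\le4).
\]
Furthermore,
\[
\int_{\theta/2}^\infty e^{-nu^2/8}\,du\le\int_{\theta/2}^\infty\frac{2u}{\theta}e^{-nu^2/8}\,du=\frac{8}{n\theta}e^{-n\theta^2/32}\le\theta e^{-n\theta^2/32}.
\]
So Lemma~\ref{lem:estimator} applies with $M=ce^{-n\theta^2/32}\le c\,\eta^{C/32}$. Since $\eta\le1/4$, this is at most $\eta$ when $C$ is a large enough absolute constant. The identity $\E G=h(x)$ was checked in Section~\ref{sec:wrapper}. The expected number of coins is at most $n+\theta^{-2}+1/2\le2n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:steep}]
Both factors of $h$ are nonnegative and nondecreasing, $h(x)=0$ for $x\le\theta/4$, and $h<1$ on $[-1/2,1/2]$. So $g$ is a trust function. For $x\ge\theta$ we have $1-h(x)\le e^{-n(x-\theta)^2/2}$. Hence
\[
\int_0^1(1-g)=2\int_0^{1/2}(1-h)\le2\big(\theta+\sqrt{2/n}\big)\le4\theta .
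\]

For steepness, we first show that for $-1<u<v<1$,
\begin{equation}
\label{eq:odds}
\frac{\odds(t(u))}{\odds(t(v))}=\frac{t(u)}{t(v)}\cdot\frac{1-t(v)}{1-t(u)}\le\frac{\zeta}{1-\zeta},
\qquad\text{where }\zeta=e^{-n(v-u)^2/8}.
\end{equation}
Each of the two factors is at most $1$. Let $m=(u+v)/2$. The likelihood ratio $\Lambda=d\Prob_u/d\Prob_v$ of the $n$ coins is a decreasing function of $\bar X$. If $\theta\ge m$, then
\[
\frac{t(u)}{t(v)}=\E_v[\Lambda\mid\bar X\ge\theta]\le\E_v[\Lambda\mid\bar X\ge m]=\frac{\Prob_u(\bar X\ge m)}{\Prob_v(\bar X\ge m)}\le\frac{\zeta}{1-\zeta}.
\]
If $\theta<m$, then
\[
\frac{1-t(v)}{1-t(u)}=\E_u[\Lambda^{-1}\mid\bar X<\theta]\le\E_u[\Lambda^{-1}\mid\bar X<m]=\frac{\Prob_v(\bar X<m)}{\Prob_u(\bar X<m)}\le\frac{\zeta}{1-\zeta}.
\]
This proves \eqref{eq:odds}.

Next, on $[-1/2,1/2]$,
\begin{equation}
\label{eq:sandwich}
\tfrac12\,\chi(x/\theta)\odds(t(x))\le\odds(h(x))\le\chi(x/\theta)\odds(t(x)).
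\end{equation}
The upper bound holds because $h\le t$. For the lower bound, either $x\ge\theta/2$ and $h(x)=t(x)$, or $x<\theta/2$ and $t(x)\le e^{-n\theta^2/8}\le1/2$.

Now let $d\in[0,1]$, $v=d/2$ and $u=\gamma v$. If $u\le\theta/4$, then $h(u)=0$ and \eqref{eq:steep} holds. Otherwise $v-u=v/H\ge\theta/(4H)$, so $\zeta\le\exp(-n\theta^2/(128H^2))\le\delta/4$. By \eqref{eq:odds}, \eqref{eq:sandwich} and the monotonicity of $\chi$,
\[
\frac{\odds(h(u))}{\odds(h(v))}\le\frac{2\zeta}{1-\zeta}\le\delta.\qedhere
\]
\end{proof}

\subsection*{Omitted Proofs for Theorems \ref{thm:lower}--\ref{thm:monotone}}
The lower bounds use MDPs with absorbing states $\top$ and $\bot$, of rewards $1$ and $0$. All other rewards are $1/2$. In these proofs we subtract $1/2$ from all values.

A \emph{lottery of bias $b$} is a transition that goes to $\top$ with probability $(1-\gamma)(1/2+b)$, to $\bot$ with probability $(1-\gamma)(1/2-b)$, and to a specified continuation state with probability $\gamma$. If the continuation has value $v$, the lottery has value $\gamma(1-\gamma)b+\gamma^2v$. A state that repeats such a lottery, with itself as the continuation, has value $\gamma b/(1+\gamma)$.

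We use the following change-of-measure inequality \cite[Lemma 1]{kaufmann}. Suppose that an algorithm samples adaptively from finitely many distributions and halts almost surely. Consider two models $(\nu_j)$ and $(\nu_j')$ in which corresponding distributions are mutually absolutely continuous. Let $N_j$ be the number of samples from distribution $j$, and let an event determined by the run have probabilities $p$ and $p'$ in the two models. Then $\kl(p,p')\le\sum_j\E_\nu[N_j]\,\mathrm{KL}(\nu_j,\nu_j')$, where $\kl$ is the binary relative entropy.

Suppose that two of our MDPs differ only in lottery biases, each by at most $\Delta$, and that all biases lie in $[-1/4,1/4]$. Since $\kl(p,p')\le(p-p')^2/(p'(1-p'))$, one call has relative entropy at most $6(1-\gamma)\Delta^2$. So if the algorithm makes at most $N$ expected calls in the first MDP,
\begin{equation}
\label{eq:kl}
\kl(p,p')\le6(1-\gamma)\Delta^2N .
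\end{equation}
We also use that $\kl(p,p')\ge\frac12\log\frac1{4p'}$ when $p'\le1/2\le p$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The states are $s_0,s_1,e_0,e_1,\top,\bot$, and the actions are \emph{go} and \emph{stop}. The policy $\pi$ goes with probability $\delta$, and $\sigma$ always goes. Put $\beta=\gamma^2\ge1/4$ and $\kappa=64(1-\gamma)\epsilon$. For $i\in\{0,1\}$ and $z\in[-8\kappa,\kappa/32]$, define an MDP $M_i(z)$ as follows.
\begin{itemize}
\item At $s_j$, \emph{go} is a lottery of bias $z/(\gamma(1-\gamma))$ with continuation $s_{1-j}$, and \emph{stop} moves to $e_j$.
\item Under both actions, $e_i$ repeats a lottery of bias $0$, and $e_{1-i}$ repeats a lottery of bias $-(1+\gamma)\kappa/\gamma^2$.
\end{itemize}
The biases at $s_0,s_1$ are at most $1024\epsilon\le1/4$ in absolute value, and those at $e_0,e_1$ are at most $6\kappa\le1/4$. Stopping is worth $0$ at $s_i$ and $-\kappa$ at $s_{1-i}$.

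Consider a policy that goes with probability $p$ at $s_i$ and $q$ at $s_{1-i}$. Its values $u$ at $s_i$ and $v$ at $s_{1-i}$ satisfy
\[
u=p(z+\beta v),\qquad v=-(1-q)\kappa+q(z+\beta u),
\]
and therefore
\begin{equation}
\label{eq:u}
u=\frac{p\,\big[z(1+\beta q)-\beta(1-q)\kappa\big]}{1-\beta^2pq}.
\end{equation}
For $\pi$ we have $p=q=\delta$. This gives $u\ge-10\delta\kappa$ and $v\ge-2\kappa$ throughout the range of $z$.

Let $\pi'$ be a safe $\epsilon$-version of $\sigma$ that makes at most $N<\infty$ expected calls at every state of these MDPs. Let $p_i(z)$ and $q_i(z)$ be its probabilities of going at $s_i$ and at $s_{1-i}$ in $M_i(z)$. By \eqref{eq:kl} and Pinsker's inequality, they are continuous in $z$. They have three further properties.
\begin{enumerate}
\item[(i)] If $q_i(z)\le1/2$, then $p_i(z)\le160\delta$. Indeed, the bracket in \eqref{eq:u} is at most $\kappa/16-\kappa/8$, so $u\le-p_i(z)\kappa/16$. Safety requires $u\ge-10\delta\kappa$.
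\item[(ii)] $q_i(\kappa/32)>1/2$. Otherwise $u\le0$, as in (i), whereas $\sigma$ has value $z/(1-\beta)=2\epsilon/(1+\gamma)>\epsilon$.
\item[(iii)] $q_i(-8\kappa)\le1/4$. Here $u\le0$ by \eqref{eq:u}, so $v\le-8\kappa\,q_i(-8\kappa)$. Safety requires $v\ge-2\kappa$.
\end{enumerate}
By (ii), (iii) and continuity, there is a $z$ with $\max\{q_0(z),q_1(z)\}=1/2$. By symmetry, assume $q_0(z)=1/2$. Since $q_1(z)\le1/2$, property (i) gives $p_1(z)\le160\delta$.

Both $q_0(z)$ and $p_1(z)$ are probabilities of going at the same state $s_1$, the first in $M_0(z)$ and the second in $M_1(z)$. These MDPs differ only in the biases at $e_0$ and $e_1$, by at most $6\kappa$. Using $\delta\le640^{-2}$ and \eqref{eq:kl},
\[
\frac14\log\frac1\delta\le\frac12\log\frac1{640\delta}\le\kl\big(q_0(z),p_1(z)\big)\le216(1-\gamma)\kappa^2N .
\]
Substituting $\kappa=64(1-\gamma)\epsilon$ proves the theorem.
\end{proof}

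\begin{proof}[Proof of Theorem \ref{thm:memory}]
(a) Let $L=\lceil H\log(2/\epsilon)\rceil\ge2$. Let $\sigma^L$ follow $\sigma$ for $L$ steps and then follow $\pi$. Then $V^{\sigma^L}\ge V^\sigma-\gamma^L\ge V^\sigma-\epsilon/2$.

For $0\le j<L$, define an agent $\sigma^j$ as follows. It follows $\sigma$ for $j$ steps. At the next step it obtains the action $b$ proposed by $\sigma$, and plays from the distribution $(\pi(\cdot|s)-\delta\one_b)/(1-\delta)$. After that it follows $\pi$. Let $\mu(j)=\delta^j(1-\delta)$ for $j<L$, and $\mu(L)=\delta^L$.

Drawing $J\sim\mu$ and running $\sigma^J$ gives the same law of trajectories as $\pi$. To see this, condition on the past and on $J\ge j$, where $j<L$. The next proposal $b$ is followed with probability $\delta$, so the action has distribution $\delta\one_b+(\pi(\cdot|s)-\delta\one_b)=\pi(\cdot|s)$.

At the initial state $s$, generate coins of mean $x=(V^{\sigma^L}(s)-V^\pi(s))/2$. Apply Lemma~\ref{lem:small} with $\theta=\epsilon/8$, $\eta=\delta^L$ and $n=\lceil C\theta^{-2}L\log(1/\delta)\rceil$ to obtain $G\in[-\delta^L,1]$. Then $(1-G)\mu+G\one_L$ is a probability distribution. Draw $J$ from it and run $\sigma^J$. By linearity, the value of this agent is
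\[
V^\pi(s)+2x\,h(x)=V^{\sigma^L}(s)-2x\,(1-h(x)).
\]
The left side is at least $V^\pi(s)$, because $h\ge0$ and $h(x)=0$ for $x\le0$. If $x\le2\theta$, then $2x(1-h(x))\le\epsilon/2$. If $x>2\theta$, then
\[
2x(1-h(x))\le2xe^{-nx^2/8}\le\frac{16}{nx}\le\frac{8}{n\theta}\le\epsilon/2 .
\]
This proves \eqref{eq:goal}. The coins take at most $2nH$ simulated steps in expectation, which gives the stated cost.

(b) Let $L=\lfloor H\rfloor\ge2$, and take a deterministic chain $s_0,\dots,s_L$. At $s_j$ with $j<L$, \emph{go} moves to $s_{j+1}$ and \emph{stop} moves to an absorbing state of reward $1/2$. The state $s_L$ repeats a lottery of bias $b=\pm24\epsilon$. Again $\pi$ goes with probability $\delta$, and $\sigma$ always goes.

An agent that reaches $s_L$ from $s_0$ with probability $p$ has value $p\,b\,\gamma^{L+1}/(1+\gamma)$. Here $\gamma^{L+1}/(1+\gamma)\ge1/12$, since $\gamma^H\ge1/4$. For $b<0$, safety forces $p\le\delta^L$. For $b>0$, the value of $\sigma$ is at least $2\epsilon$, so \eqref{eq:goal} forces $p\ge1/2$.

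Until it stops or reaches $s_L$, the agent learns about $b$ only through the simulator. If it makes $N$ expected calls when $b>0$, then \eqref{eq:kl} gives
\[
\frac L4\log\frac1\delta\le\frac12\log\frac1{4\delta^L}\le6(1-\gamma)(48\epsilon)^2N .
\]
Since $L\ge H/2$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monotone}]
We construct procedures $\pi^{(k)}$ that are $\delta_k$-exploring and have cost at most an integer $m_k$. Start with $\pi^{(0)}=\pi$, $\delta_0=\delta$ and $m_0=1$. Given $\pi^{(k)}$, put
\[
\epsilon_k=m_k^{-\alpha}/2,\qquad\nu_k=\epsilon_k/H,\qquad\tilde\sigma=(1-\nu_k)\sigma_{m_k}+\nu_k\pi^{(k)} .
\]
The trajectories of $\tilde\sigma$ and $\sigma_{m_k}$ can be coupled to agree through step $j$ with probability at least $1-(j+1)\nu_k$. So their values differ by at most $(1-\gamma)\sum_{j\ge0}\gamma^j(j+1)\nu_k=\epsilon_k$.

Let $\pi^{(k+1)}$ be the wrapper of Theorem~\ref{thm:main} for base $\pi^{(k)}$, search $\tilde\sigma$ and accuracy $\epsilon_k$. Then, in every MDP,
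\begin{equation}
\label{eq:step}
V^{\pi^{(k+1)}}\ge\max\big\{V^{\pi^{(k)}},\;V^{\sigma_{m_k}}-m_k^{-\alpha}\big\}.
\end{equation}

To continue, we must write $\pi^{(k+1)}$ in exploring form. The induced policy does not change if step 3 draws $b$ from $\sigma_{m_k}$ and uses the weight $(1-\nu_k)G$ in place of $G$. This weight lies in $[-\delta_k/2,\,1-\nu_k]$. So the bracket in \eqref{eq:mix} is always at least $\delta_{k+1}:=\nu_k\delta_k$, for every action. We may therefore return a uniform action with probability $|A|\delta_{k+1}$ at the outset, and otherwise compute $G$ and $b$ and sample from the remaining mass. Thus $\pi^{(k+1)}$ is $\delta_{k+1}$-exploring.

Each call to $\pi^{(k)}$, $\tilde\sigma$ or $\sigma_{m_k}$ has cost at most $m_k$. Step 3 calls the component $\rho$ of $\pi^{(k)}$ with at most twice the probability that $\pi^{(k)}$ itself does, which adds at most $2m_k$. So, for a large absolute constant $C'$, we can take
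\[
m_{k+1}=\big\lceil C'H^3m_k^{1+2\alpha}\log(1/\delta_k)\big\rceil\ge2m_k .
\]
Hence $k\le\log_2m_k$, and
\[
\log\frac1{\delta_k}=\log\frac1\delta+\sum_{j<k}\log(2Hm_j^\alpha)\le\log\frac1\delta+(\log_2m_k)\log(2Hm_k).
\]
For fixed $\gamma$, $\delta$ and $\alpha$, it follows that $m_{k+1}=m_k^{1+2\alpha+o(1)}$ as $k\to\infty$.

Set $\pi_N=\pi^{(k)}$ for $m_k\le N<m_{k+1}$. Its cost is at most $N$, and the values are nondecreasing by \eqref{eq:step}. For $k\ge1$, take $m=m_{k-1}$. Then \eqref{eq:step} gives $V^{\pi_N}\ge V^{\sigma_m}-m^{-\alpha}$, and $N\le m^{(1+2\alpha)^2+o(1)}$. Since $(1+2\alpha)^{-2}>1-4\alpha$, we have $m\ge N^{1-4\alpha}$ for all large $N$.
\end{proof}

\end{document}
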